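\documentclass[11pt]{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{LP}}

\title{On the high-multiplicity complexity of open shop scheduling\\ with seventeen time lags}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Total completion time in the two-machine open shop with unit-time operations and time lags is known to be strongly NP-hard to minimize. Unless P${}={}$NP, no such result is possible for a fixed number of distinct lags. An instance is then naturally given by the lags and their multiplicities, all in binary. This paper shows that under this high-multiplicity encoding the problem is PSPACE-hard with only 17 distinct lags. The hardness extends to the makespan of the unit-time two-machine open shop and flow shop, and to approximation within a factor $1+2^{-(\log n)^{\delta}}$, where $n$ is the number of jobs and $\delta>0$ is any constant. For any fixed number of lags, the optimal total completion time can be approximated within $1+(\log n)^{-c}$ in polynomial time for every constant $c$, and within $1+O(n^{-1/2})$ in polynomial space.
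\end{abstract}

\section{Introduction}

In the unit-time two-machine open shop with time lags, each of the jobs $J_1,\dots,J_n$ needs one unit of time on machine $M_1$ and one unit on machine $M_2$, in either order. A machine does one operation at a time. At least $l_i$ units of time, where $l_i\geq 0$ is an integer, must pass between the end of the \emph{earlier} operation of $J_i$ and the start of its \emph{later} operation. In the flow shop the earlier operation must be the one on $M_1$. Yu et al.~\cite{YHL04} prove strong NP-hardness for the makespan, that is for $F2|p_{ij}=1,l_i|C_{\max}$ and $O2|p_{ij}=1,l_i|C_{\max}$. Brucker et al.~\cite{BKCS04} prove it for total completion time in the open shop when the jobs have weights or release dates. Kubiak~\cite{K21} removes both, and proves that $O2|p_{ij}=1,l_i|\sum C_i$ is strongly NP-hard.

The lag is then the only thing that tells one job from another, so the next restriction to try is a fixed number $k$ of distinct lags. Strong NP-hardness cannot survive it unless P${}={}$NP. With polynomially bounded lags there are only polynomially many instances of each size, up to the order of the jobs, and Mahaney's theorem~\cite{M82} applies. However, an instance now consists of just $2k$ integers: the lags and the number of jobs with each lag. Writing these in binary gives the \emph{high-multiplicity encoding}, see Brauner et al.~\cite{BCGK05}. Goemans and Rothvoss~\cite{GR20} show that under this encoding bin packing, and a range of scheduling problems, become polynomial once the number of types is fixed. Kouteck\'y and Zink~\cite{KZ20} prove NP-hardness for six job types on uniformly related machines, where the machines are part of the input. Fotakis et al.~\cite{F26} prove PSPACE-completeness of pinwheel scheduling, which has an infinite horizon and arbitrarily many job types. For the unit-time two-machine shops with a fixed number of lags we know of no earlier hardness result.

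We prove that $O2|p_{ij}=1,l_i|\sum C_i$ is PSPACE-hard under the high-multiplicity encoding with $k=17$, and so are the two makespan problems. Thus their decision versions are not in NP unless NP${}={}$PSPACE. Unless PSPACE${}=\Sigma_2^p$, schedules that minimize total completion time cannot always be described by circuits of polynomial size, however much time is spent looking for the description. The hardness persists for the approximation ratio $1+2^{-(\log n)^\delta}$, for every fixed $\delta>0$. For total completion time and fixed $k$ this leaves little room. The ratio $1+(\log n)^{-c}$ is attainable in polynomial time, and the ratio $1+O(n^{-1/2})$ in polynomial space, so the approximation problem is PSPACE-complete. We do not prove that the exact problem belongs to PSPACE.

The proof uses several known ideas. The threshold for total completion time, and the counting that makes the schedules rigid, are those of~\cite{K21}. The use of one long backward step to cut a cycle into bins goes back to the reduction from 3-Partition in~\cite{YHL04}. Fearnley and Jurdzi\'nski~\cite{FJ15} check a strategy by nested tests on the digits of one bounded counter, and it has recently been shown that reachability for such a counter stays PSPACE-complete with a single control state~\cite{One}. Section~\ref{many} is a variant of that result. We prove it in full because we must know in advance how often each step is used. Storing a list of residues in a continued fraction is due to Nguyen and Pak~\cite{NP17}, who read the list with a universal quantifier. The main new step is in Section~\ref{few}, where the competition of jobs for time slots does the work of that quantifier. Section~\ref{shop} passes to schedules, and Section~\ref{upper} proves the upper bounds.

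\section{PSPACE-hardness proof for many displacements}\label{many}

A half-open interval $[a,b)$ always denotes a set of integers, and logarithms are binary. A permutation $\pi$ consists of \emph{arcs} $x\to\pi(x)$ with \emph{tail} $x$, \emph{head} $\pi(x)$, and \emph{displacement} $\pi(x)-x$.

We begin with a standard way of merging equations. Let $w$ be a vector of positive integers, $c$ a vector of integers, and $B,G$ positive integers with all $|c_i|\leq G$. Put $W=5BG$ and $d=Ww+c$. The entries of $d$ are positive. For every non-negative integer vector $x$ and every integer $0\leq B'\leq B$,
\begin{equation}\label{merge}
|d\cdot x-WB'|\leq 2BG \quad\text{implies}\quad w\cdot x=B'.
\end{equation}
Indeed, $D=|w\cdot x-B'|$ satisfies $WD\leq 2BG+|c\cdot x|\leq 2BG+G(B+D)$, so $D\leq \frac34$. Hence, for an integer $\beta$ with $|\beta|\leq G$, the two equations $w\cdot x=B$ and $c\cdot x=\beta$ have the same non-negative integer solutions as the \emph{merged} equation $d\cdot x=WB+\beta$. Taking $B'=w\cdot x'$ in (\ref{merge}) also gives, for non-negative integer vectors $x,x'$ with $w\cdot x'\leq B$,
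\begin{equation}\label{unmerge}
d\cdot x=d\cdot x' \quad\text{implies}\quad w\cdot x=w\cdot x' \text{ and } c\cdot x=c\cdot x'.
\end{equation}

In a subset-sum game two players alternately choose one number from each of a given sequence of pairs $\{A_j,A'_j\}$. The existential player wins if the chosen numbers add up to a given $T$. Deciding the winner is PSPACE-complete \cite[Lemma 2 of the arXiv version]{FJ15}. With signs $\xi_j=\pm1$ for the choices, the winning condition reads $\sum_j (A_j-A'_j)\xi_j+\left(\sum_j(A_j+A'_j)-2T\right)=0$. Multiply the constant term by a new, outermost, existential sign. This does not change the winner, since all signs can be reversed at once. Thus it is PSPACE-hard to decide sentences
\begin{equation*}
\Psi:\qquad \mathsf{Q}_\nu\xi_\nu\cdots\mathsf{Q}_1\xi_1\quad \omega_1\xi_1+\dots+\omega_\nu\xi_\nu=0,
\end{equation*}
where $\xi_j\in\{-1,1\}$, the $\mathsf{Q}_j$ are quantifiers, and the $\omega_j$ are integers.

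\paragraph{Bundles.}
Take $2\nu$ \emph{tokens} $(j,+)$ and $(j,-)$. A multiset $x$ of tokens has multiplicities $x_j^+,x_j^-$ and size $|x|$. A \emph{$0$-bundle}, or \emph{leaf}, is a multiset with
\begin{equation*}
|x|=\nu,\qquad \sum_j(\nu+1)^j(x_j^++x_j^-)=\sum_j(\nu+1)^j,\qquad \sum_j\omega_j(x_j^+-x_j^-)=0.
\end{equation*}
Leaves are thus the sign vectors that satisfy the equation in $\Psi$. The \emph{parts} of a leaf are its tokens. Merge the three equations into one equation $w^{(0)}\cdot x=B_0$. For $i=1,\dots,2\nu$, an \emph{$i$-bundle} is a sum of $(i-1)$-bundles, its parts, that satisfies the following equation $w^{(i)}\cdot x=B_i$, where $K=4^{j-1}$:
\begin{align*}
|x|+\nu x_j^-&=2\nu K &&\text{if } i=2j-1,\\
3|x|+\nu x_j^-&=14\nu K &&\text{if } i=2j \text{ and } \mathsf{Q}_j=\forall,\\
|x|&=4\nu K &&\text{if } i=2j \text{ and } \mathsf{Q}_j=\exists.
\end{align*}
All the weights $w^{(i)}$ are positive.

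Suppose every $(2j-2)$-bundle has $K$ leaves. A $(2j-1)$-bundle with $\alpha$ parts has $x_j^-=(2-\alpha)K$. So it is either \emph{positive}, with two parts and $\xi_j=1$ in every leaf, or \emph{negative}, with one part and $\xi_j=-1$ in every leaf. These contribute $6\nu K$ and $4\nu K$ to the universal equation, which therefore asks for exactly one positive and two negative parts. For either quantifier a $2j$-bundle has $4K$ leaves. By induction on $j$, there is a $2j$-bundle whose leaves all take given values on $\xi_{j+1},\dots,\xi_\nu$ if and only if the formula $\mathsf{Q}_j\xi_j\cdots\mathsf{Q}_1\xi_1\ \sum_i\omega_i\xi_i=0$ holds for these values. In particular, a $2\nu$-bundle exists if and only if $\Psi$ is true.

If $\Psi$ is true, a winning strategy gives a $2\nu$-bundle of a special form. Each universal $2j$-bundle in it consists of two copies of a $(2j-2)$-bundle with $\xi_j=1$ and two copies of one with $\xi_j=-1$. Each existential $2j$-bundle consists of four copies of a single $(2j-2)$-bundle, grouped into two positive or four negative parts. Reversing all signs in the strategy gives a second such $2\nu$-bundle. Whatever the strategy, the two together contain $4^\nu$ copies of each token, and $\beta_i$ bundles of level $i$, where $\beta_{2j}=2\cdot4^{\nu-j}$ and $\beta_{2j-1}=6\cdot 4^{\nu-j}$.

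\paragraph{Walks.}
Add \emph{separators} $\#_0,\dots,\#_{2\nu}$, and put $w^{(i)}(\#_{i'})=B_i$ for $i'>i$. Let $H_{2\nu+1}=1$, and let $e^{(2\nu+1)}$ be zero on all tokens. For $i=2\nu,\dots,0$, let $G_i$ be the largest of $H_{i+1}$ and the absolute values of the entries of $e^{(i+1)}$, and put
\begin{equation*}
W_i=5B_iG_i,\qquad H_i=W_iB_i+H_{i+1},\qquad e^{(i)}(\#_i)=-W_iB_i.
\end{equation*}
On the tokens and on $\#_{i+1},\dots,\#_{2\nu}$ put $e^{(i)}=W_iw^{(i)}+e^{(i+1)}$. Each level adds polynomially many bits to these numbers. Extend $e^{(i)}$ additively to multisets. An \emph{$i$-walk} is a non-empty closed walk in $[0,H_i)$ each of whose steps adds the $e^{(i)}$-value of an $(i-1)$-bundle or of one of $\#_i,\dots,\#_{2\nu}$. Here a $(-1)$-bundle is a single token.

In an $i$-walk with $i\leq2\nu$, the step $\#_i$ is negative and all others are positive, so $\#_i$ occurs. The piece between two consecutive occurrences leads from some $p$ to $W_iB_i+p'$, where $p,p'\in[0,H_{i+1})$. By (\ref{merge}) its $w^{(i)}$-weight is $B_i$. Hence it is a single separator or an $i$-bundle, and its $e^{(i+1)}$-value is $p'-p$. The pieces therefore form an $(i+1)$-walk. The steps of a $(2\nu+1)$-walk are $2\nu$-bundles, so a $0$-walk exists only if $\Psi$ is true.

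Conversely, replace each step of an $(i+1)$-walk by its parts, or by itself if it is a separator, followed by $\#_i$. This gives an $i$-walk, since each piece rises monotonically from $p$ to $W_iB_i+p'$. If $\Psi$ is true, start with the $(2\nu+1)$-walk made of the two special bundles. The resulting $0$-walk uses each token $4^\nu$ times, and it uses $\#_i$ exactly $\gamma_i=\beta_i+\sum_{i'>i}\gamma_{i'}$ times. Call these multiplicities $r_1,\dots,r_s$ and their sum $Z$. They can be computed without knowing whether $\Psi$ is true.

Finally, let $H=ZH_0$, and let $e_1,\dots,e_s$ be the $e^{(0)}$-values of the tokens and separators multiplied by $Z$. The $0$-walk splits into at most $Z$ simple cycles. Multiply these by $Z$ and shift them to different residue classes modulo $Z$ to obtain disjoint cycles in $[0,H)$. In the other direction, the map $p\mapsto\lfloor p/Z\rfloor$ turns any cycle in $[0,H)$ with displacements among the $e_j$ into a $0$-walk. If some $|e_j|\geq H$ or $\sum r_je_j\neq0$, then $\Psi$ is false, and we output instead $H=20$, $e=(15,-10)$, $r=(2,3)$, which admits no cycle. We have shown the following.

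\begin{theorem}\label{T1}
From $\Psi$ one can compute in polynomial time integers $H$, $e_1,\dots,e_s$, and $r_1,\dots,r_s\geq1$, with $0<|e_j|<H$, $\sum r_j\leq H$, and $\sum r_je_j=0$, that have the following properties. Put $e_0=0$ and $r_0=H-\sum_{j\geq1}r_j$. If $\Psi$ is true, then the displacements of some permutation of $[0,H)$ consist of $r_j$ copies of $e_j$ for $j=0,\dots,s$. If $\Psi$ is false, then the identity is the only permutation of $[0,H)$ with all displacements in $\{e_0,\dots,e_s\}$.
\end{theorem}

\section{PSPACE-hardness proof for seventeen displacements}\label{few}

Let $N\geq2$, $d_1,\dots,d_k>-N$, and $\mu_1,\dots,\mu_k\geq0$ be integers such that
\begin{equation}\label{balance}
\sum_i\mu_i=N,\qquad \sum_i\mu_id_i=0.
\end{equation}
A \emph{typed permutation} is a permutation of $[0,N)$ in which each arc is given a type $i$ and has displacement $d_i$. Its \emph{profile} is the vector that counts the arcs of each type. We ask two questions.

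\medskip
(Q) Is $\mu$ the profile of a typed permutation?

(Q$^*$) Is $\mu$ a convex combination of profiles of typed permutations?
\medskip

From the numbers of Theorem~\ref{T1} we construct an instance with $k=17$ in which the answer to Q is yes if $\Psi$ is true, and the answer even to Q$^*$ is no if $\Psi$ is false. The $e_j$ will be stored in the lattice points on the boundary of the integer hull of one polygon. The difficulty is to forbid its other lattice points. We arrange that the arcs fit together only if their lengths are spread along the whole boundary. One prescribed total then forces the arcs to use the boundary points.

\paragraph{The polygon.}
Let $P=1+2H\prod_{j=1}^s(H+e_j+2)$. This number exceeds $2H+2$ and is coprime to each $H+e_j+2$. Define points $v_j=(u_j,z_j)$ by
\begin{equation*}
v_0=(0,1),\qquad v_1=(1,H+e_1+2),\qquad v_{j+1}=\theta_jv_j-v_{j-1}\quad(1\leq j<s),
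\end{equation*}
where the integers $2\leq\theta_j\leq P+1$ are chosen one after another so that
\begin{equation}\label{residue}
z_j\equiv H+e_j+2 \pmod P,\qquad j=1,\dots,s.
\end{equation}
This is possible because each $z_j$ is invertible modulo $P$. Both coordinates have polynomially many bits and increase strictly with $j$. Induction gives $u_{j+1}z_j-u_jz_{j+1}=1$, and so $\det(v_j-v_{j-1},v_{j+1}-v_j)=\theta_j-2\geq0$. Put $v_{-j}=(u_{-j},z_{-j})=(-u_j,z_j)$. The polygonal line through $v_{-s},\dots,v_s$ is then the graph of an even convex function $\zeta$.

Let $(u,z)$ be an integer point with $1\leq z\leq z_s$ and $z_s|u|\leq u_sz$ that is none of the $v_j$. We claim that
\begin{equation}\label{penalty}
z-\zeta(u)\geq 1/u_s.
\end{equation}
Assume $u\geq0$ by symmetry. The point lies in the cone spanned by some $v_j,v_{j+1}$, and these form a basis of $\mathbb{Z}^2$. So it equals $\alpha v_j+\alpha'v_{j+1}$ for non-negative integers with $\alpha+\alpha'\geq2$. Choose $i\geq 0$ with $u_i\leq u\leq u_{i+1}$. The linear function $\Lambda(u,z)=(u_{i+1}-u_i)z-(z_{i+1}-z_i)u$ equals $1$ at $v_i$ and $v_{i+1}$, and by convexity it is at least $1$ at $v_j$ and $v_{j+1}$. Thus $(u_{i+1}-u_i)(z-\zeta(u))=\Lambda(u,z)-1\geq1$, which gives (\ref{penalty}).

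Now put
\begin{equation*}
U=(4s+29)H^3u_sz_s,\qquad m=2u_sU,\qquad t_j=(u_s+u_j)U\quad(-s\leq j\leq s).
\end{equation*}
Then $0=t_{-s}<\dots<t_s=m$ and $t_{-j}=m-t_j$, and consecutive $t_j$ differ by at least $U>4H$. Let $\psi(t)=z_s-\zeta(t/U-u_s)$ for real $0\leq t\leq m$, and $\psi(t)=0$ elsewhere. The function $\psi$ is concave on $[0,m]$ and linear between consecutive $t_j$. It satisfies $\psi(0)=0$ and $\psi(m-t)=\psi(t)$, and it has Lipschitz constant $\lambda=z_s/U$.

\paragraph{The moves.}
We first permute the set $I=[-H,4m+H)$, of size $V=4m+2H$, by \emph{moves}. A \emph{return} is a move with displacement $-(4m+H)$. It can only lead from $4m+p$ to $p-H$ for some $p\in[0,H)$. An \emph{ordinary move} is a solution in non-negative integers $q,y,a,b,f,f',g,\varepsilon$ of
\begin{equation}\label{moves}
\begin{aligned}
&u_sy\leq z_sq, &\qquad& u_sy\leq z_s(2u_s-q), &\qquad& y+a+f+f'+Pg=z_s-1,\\
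&f\leq 2Ha, && f'+P(a+b)\leq P, && \varepsilon\leq1.
\end{aligned}
\end{equation}
Its displacement is
\begin{equation}\label{disp}
-2m+3m\varepsilon+Uq+(f+Hb).
\end{equation}
We call $f+Hb$ the \emph{drift}. The move is \emph{turning} if $a+b=1$. A turning move has drift between $0$ and $2H$, and any other ordinary move has drift $0$. Without its drift the displacement is a multiple of $U$, equal to $m+t$ or $-(m+(m-t))$, where $t=Uq\in[0,m]$.

The point $(u,z)=(q-u_s,z_s-y)$ satisfies $1\leq z\leq z_s$ and $z_s|u|\leq u_sz$. Call the move \emph{exact} if this point is one of the $v_j$. By (\ref{penalty}),
\begin{equation}\label{exact}
\psi(Uq)-y=0 \text{ for an exact move},\qquad \psi(Uq)-y\geq1/u_s \text{ for any other}.
\end{equation}
An exact move at $v_j$ with $a=1$ has $b=f'=0$ and $z_j=2+f+Pg$. Hence $j\neq0$, and by (\ref{residue}) its drift is $H+e_{|j|}$. A move with $b=1$ has drift $H$.

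For each $v_j$ and each $\varepsilon$ we fix two exact moves. The \emph{plain} one has $a=b=f=0$ and $z_j-1=Pg+f'$ with $f'<P$. For $j\neq0$ the turning one has $a=1$, $b=f'=0$, $f=H+e_{|j|}$, and $g=(z_j-2-f)/P$. For $j=0$ it has $b=1$ and $a=f=f'=g=0$. Thus each of the displacements $\pm(m+t_j)$ belongs to a plain move with $y=\psi(t_j)$, and the corresponding turning move adds $H+e_{|j|}$ to it.

\paragraph{The intended permutation.}
For $x\in[t_j,t_{j+1})$, the \emph{cell} of $x$ consists of the four points
\begin{equation*}
x,\qquad \underline{x}=m+x+t_j,\qquad \overline{x}=m+x+t_{j+1},\qquad \hat{x}=3m+x.
\end{equation*}
The points $\underline{x}$ and $\overline{x}$ for a given $j$ fill $[m+2t_j,m+2t_{j+1})$, so the cells partition $[0,4m)$. Plain moves can traverse a cell in the following three ways:
\begin{align*}
\text{cycle:}\quad & x\to\underline{x}\to\hat{x}\to\overline{x}\to x,\\
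\text{forward pass:}\quad & x\to\underline{x}\to\hat{x}\to\overline{x}\to x+(t_{j+1}-t_j),\\
\text{backward pass:}\quad & x\to\overline{x}\to\hat{x}\to\underline{x}\to x-(t_{j+1}-t_j).
\end{align*}
For $0\leq j\leq s$ and points $p$ and $p'=p+e_j$ of $[0,H)$, the \emph{tour of kind $j$} from $p-H$ to $p'-H$ is as follows.
\begin{enumerate}
\item Go from $p-H$ to $t_s+p-H$ by the plain move with displacement $m$.
\item Pass backward through the cells of $t_i+p-H$ for $i=s,\dots,j+1$.
\item Follow the cycle of the cell of $t_j+p-H$, but replace its last move, whose displacement is $-(m+t_j)$, by the corresponding turning move. This ends at $t_j+p'$.
\item Pass forward through the cells of $t_i+p'$ for $i=j,\dots,s-1$.
\item The last move so far has $\varepsilon=0$ and ends at $m+p'$. Give it $\varepsilon=1$ instead, so that it ends at $4m+p'$. Then take the return to $p'-H$.
\end{enumerate}
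Suppose $\Psi$ is true. Take one tour for each arc $p\to p'$ of the permutation in Theorem~\ref{T1}. Different tours have different $p$ and different $p'$, so they use different cells. Cover each remaining cell by its cycle. The result is a permutation of $I$ by moves.

The moves of a tour, and the number of cells that it takes from each interval $[t_i,t_{i+1})$, depend only on its kind. So the multiset $\mathcal{L}$ of all moves used is determined by $r_0,\dots,r_s$. We define $\mathcal{L}$ by this count whether or not $\Psi$ is true, and its multiplicities can be computed in polynomial time. It has $H$ returns and $H$ turning moves, and at least one of the latter has $a=1$.

We also need a \emph{reference permutation} of $I$, which always exists. Give kind $j$ to any $r_j$ of the points $p\in[0,H)$, and construct the tours and cycles as above, but reduce the displacement of each turning move by its $e_j$, so that $p'=p$. Its arcs correspond to the members of $\mathcal{L}$. This shows that $\mathcal{L}$ has $V$ moves and that their displacements add up to $\sum r_je_j=0$.

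\paragraph{The seventeen types.}
Add a slack variable to each of the five inequalities in (\ref{moves}), and add a variable $\kappa$ with the equation $\kappa=1$. The ordinary moves are now the non-negative integer solutions of seven equations in 14 variables. The sum of these equations, with the second taken twice, has only positive coefficients. Merge the seven equations into this sum, one at a time. We get a single equivalent equation with positive weights $w_1,\dots,w_{14}$ and right-hand side $B$. Let $c_1,\dots,c_{14}$ be the coefficients in (\ref{disp}), where the constant $-2m$ is read as $-2m\kappa$. Regard a move as a multiset of \emph{items}, with as many copies of item $i$ as the value of its $i$th variable. A return is one copy of a fifteenth item, with $w_{15}=B$ and $c_{15}=-(4m+H)$. The moves are exactly the multisets of weight $B$, and all $|c_i|\leq V$. Put
\begin{equation*}
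W=5BV,\quad N=WB+V,\quad d_i=Ww_i+c_i\ \ (i\leq15),\quad d_{16}=-WB,\quad d_{17}=0.
\end{equation*}
For $i\leq15$ let $\mu_i$ be the total number of copies of item $i$ in $\mathcal{L}$. Let $\mu_{16}=V$ and $\mu_{17}=N-\sum_{i\leq16}\mu_i$. Since $\sum_{i\leq15}\mu_iw_i=BV$ and $\sum_{i\leq15}\mu_ic_i=0$, we have $\mu_{17}\geq0$, and (\ref{balance}) holds.

Suppose $\Psi$ is true, and identify $I$ with $[0,V)$ by translation. Replace each move $x\to x'$ of the intended permutation by a rising path from $x$ to $WB+x'$, with one arc of type $i$ for each copy of item $i$, followed by an arc of type 16 to $x'$. In an ordinary move take the items $q,f,b,\varepsilon$ first, then $\kappa$, and then the rest, all of which have $c_i=0$.

These paths are disjoint. Suppose that the paths from $x$ and $\tilde x$ meet after using the multisets of items $\chi$ and $\tilde\chi$. By (\ref{merge}), $w\cdot\chi=w\cdot\tilde\chi$, and therefore $x+c\cdot\chi=\tilde x+c\cdot\tilde\chi$. If the common weight is $0$ or $B$, the two moves have the same tail or the same head. Otherwise both are ordinary, and by (\ref{unmerge}) the left-hand sides of all seven equations agree on $\chi$ and $\tilde\chi$. So both contain $\kappa$ or neither does. If both do, the moves have the same head. If neither does, then they contain only the items $q,f,b,\varepsilon$. The first, fourth, fifth, and sixth equations then give $\chi=\tilde\chi$, and the moves have the same tail. In every case the two moves coincide. Give all unused points loops of type 17. The answer to Q is yes.

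\paragraph{The converse.}
Now let the answer to Q$^*$ be yes. Take a random typed permutation with expected profile $\mu$, and consider only outcomes of positive probability.

An arc of type 16 leads from $[WB,N)$ to $[0,V)$, so there are at most $V$ of them. The expected number is $V$, so there are always exactly $V$. Every cycle other than a loop contains one. Removing them leaves, apart from loops, $V$ rising paths, each from some $x\in[0,V)$ to some $WB+x'$. By (\ref{merge}) each path has weight $B$, so its items form a move with displacement $x'-x$. We thus have a random permutation of $I$ by moves, in which the expected total of each item equals its total in $\mathcal{L}$.

In the same way there are always exactly $H$ returns. Removing them leaves $H$ paths of ordinary moves, each from a point $p-H$ to a point $4m+\sigma(p)$, where $\sigma$ is a permutation of $[0,H)$, and possibly some cycles. The total drift of such a path is congruent modulo $U$ to $H+\sigma(p)-p$, which lies strictly between $0$ and $2H$. So each path has a turning move. The expected number of turning moves is $H$. Hence each path has exactly one, there are no others, and its drift equals $H+\sigma(p)-p$. If all moves are exact, then all displacements of $\sigma$ belong to $\{e_0,\dots,e_s\}$. If in addition some move has $a=1$, then $\sigma$ is not the identity, and $\Psi$ is true by Theorem~\ref{T1}.

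The number of moves with $a=1$ is at most $H$ and has expectation at least $1$, so it is positive with probability at least $1/H$. It remains to show that an inexact move occurs with probability less than $1/H$. To that end let
\begin{equation*}
\Phi(x)=\psi(x)-2\psi\left(\frac{x-m}{2}\right)+\psi(x-3m).
\end{equation*}
The three terms are supported on $[0,m]$, $[m,3m]$, and $[3m,4m]$. So $\Phi$ has Lipschitz constant $\lambda$, and $\Phi(4m-x)=\Phi(x)$. We claim that
\begin{equation}\label{dual}
\Phi(x)+\Phi(x')+\psi(t)\leq0\quad\text{if } x,x'\in[0,4m],\ t\in[0,m],\ x'-x=m+t.
\end{equation}
For $x\leq m$ this reads $\psi(x)+\psi(t)\leq2\psi(\frac{x+t}{2})$. That holds by concavity, with equality if $x$ and $t$ lie in the same interval $[t_j,t_{j+1}]$. The case $x'\geq3m$ is symmetric. Otherwise $x=m+\alpha$ and $x'=3m-\alpha'$ with $\alpha,\alpha'>0$ and $\alpha+\alpha'=m-t$. Concavity and $\psi(0)=0$ then give
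\begin{equation*}
-\Phi(x)-\Phi(x')=2\psi(\alpha/2)+2\psi(\alpha'/2)\geq\psi(\alpha)+\psi(\alpha')\geq\psi(m-t)=\psi(t).
\end{equation*}

Define the \emph{loss} of a move $x\to x'$ as $-\Phi(x)-\Phi(x')-y$. For a return we take $y=0$, so its loss is $0$. The total loss of a permutation of $I$ is $-2\sum_{x\in I}\Phi(x)$ minus the total of $y$. Therefore the expected total loss equals the total loss of the reference permutation.

In the reference permutation a move within a cell has loss $0$, by the equality case above. Each tour has at most $2s+2$ other ordinary moves. The two ends of such a move are within $H$ of $t$ and of $m+t+t'$, and $y=\psi(t')$, where $t$ and $t'$ are equal or consecutive members of $t_{-s},\dots,t_s$. The only exception is that the last ordinary move ends near $4m$ instead of $t=m$, and $\Phi(4m)=\Phi(m)$. Each of these moves thus has loss at most $2H\lambda$. The total loss of the reference permutation is at most $(4s+4)H^2\lambda$.

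In the random permutation, an ordinary move without drift and with both ends in $[0,4m]$ has loss at least $\psi(Uq)-y$, by (\ref{dual}) and the symmetry of $\psi$. There are at most $3H$ other ordinary moves: $H$ turning moves, and at most $2H$ with an end outside $[0,4m]$. For each of them, remove the drift from its head, and then translate both ends by at most $3H$ into $[0,4m]$. The two ends travel at most $8H$ in total, so the loss is at least $\psi(Uq)-y-8H\lambda$. Hence the expected sum of $\psi(Uq)-y$ over all ordinary moves is at most $(4s+28)H^2\lambda$. By (\ref{exact}), an inexact move occurs with probability at most $(4s+28)H^2\lambda u_s<1/H$, as required. This proves the following theorem.

\begin{theorem}\label{T2}
From $\Psi$ one can compute in polynomial time an instance $(N,d,\mu)$ with $k=17$ that satisfies (\ref{balance}), such that the answer to Q is yes if $\Psi$ is true, and the answer to Q$^*$ is no if $\Psi$ is false.
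\end{theorem}

\section{PSPACE-hardness proof for the shops}\label{shop}

Take the instance of Theorem~\ref{T2} and a positive integer $R$, and let $h=RN$. The open shop has $n=2h$ jobs. Of these, $2R\mu_i$ are of type $i$ and have lag $R(N+d_i)-1$, for $i=1,\dots,17$. By (\ref{balance}), $\sum_{j=1}^n(l_j+1)=2h^2$. The threshold is $F=h(3h+1)$. Rounding all start times down keeps a schedule feasible, so we consider integer start times only. \emph{Slot} $t$ is the time from $t-1$ to $t$.

Suppose a typed permutation $\pi$ has profile $\mu$. For each arc $x\to\pi(x)$ and each $r=1,\dots,R$, take two jobs of the type of the arc. Do their earlier operations in slot $Rx+r$ and their later operations in slot $h+R\pi(x)+r$, with one job starting on each machine. This schedule is feasible, with makespan $2h$ and total completion time $F$.

Now suppose the answer to Q$^*$ is no, and take any feasible schedule, with total completion time $F+E$. Let $S_j$ and $C_j$ be the slots of the earlier and the later operation of $J_j$. Put $S_j^*=\lceil i/2\rceil$ if $J_j$ is $i$th in the order of the $S_j$, and $C_j^*=h+\lceil i/2\rceil$ if it is $i$th in the order of the $C_j$. Then $\sum S_j^*=h(h+1)$ and $\sum C_j^*=F$, so
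\begin{equation}\label{excess}
E=\sum_j(S_j-S_j^*)+\sum_j(C_j-S_j-l_j-1),
\end{equation}
and all terms are non-negative. Let $\alpha(t),\alpha^*(t),\gamma(t),\gamma^*(t)$ count the jobs for which $S_j,S_j^*,C_j,C_j^*$, respectively, are at most $t$. For $t\leq2h$ we have $\alpha(t)+\gamma(t)\leq2t=\alpha^*(t)+\gamma^*(t)$, and for $t>2h$ we have $\gamma(t)\leq\gamma^*(t)$. Thus
\begin{equation*}
\sum_j(C_j^*-C_j)^+=\sum_t(\gamma(t)-\gamma^*(t))^+\leq\sum_t(\alpha^*(t)-\alpha(t))=\sum_j(S_j-S_j^*)\leq E.
\end{equation*}
Together with (\ref{excess}), and writing $\eta_j=C_j^*-S_j^*-l_j-1$, this gives
\begin{equation}\label{close}
\sum_j|C_j-C_j^*|\leq3E,\qquad \sum_j|\eta_j|\leq4E.
\end{equation}

Divide the slots $1,\dots,h$ into $N$ consecutive blocks of $R$ slots, numbered from $0$. View $J_j$ as an edge from the block of $S_j^*$ to the block of $C_j^*-h$. These edges form a $2R$-regular bipartite multigraph. Call a job of type $i$ \emph{bad} if its second block number minus its first is not $d_i$. For any $\tau>0$, a bad job has $|\eta_j|>\tau$, or it has $S_j^*$ among the first or the last $\lfloor\tau\rfloor$ slots of its block. So the number $\beta$ of bad jobs is at most $4E/\tau+4N\tau$ for every $\tau>0$, that is $\beta\leq8\sqrt{EN}$.

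We claim that $\beta N/R\geq(2N)^{-17}$. This is clear if $\beta\geq2R$, so let $\beta<2R$. By K\H{o}nig's theorem the multigraph splits into $2R$ perfect matchings, whose type counts average to $\mu$. All but at most $\beta$ of them are typed permutations. Two vectors of type counts are at Euclidean distance at most $2N$. So $\mu$ is within $\beta N/R$ of the convex hull of the profiles, but it is not in the hull. The nearest point of the hull lies in the relative interior of a simplex whose vertices are profiles, so it is the projection of $\mu$ on the affine hull of that simplex. The squared distance is therefore a ratio of two Gram determinants of integer vectors. The numerator is at least $1$, and by Hadamard's inequality the denominator is at most $(2N)^{34}$. This proves the claim. With $\rho=(2N)^{-41}$ we obtain
\begin{equation}\label{gap}
E\geq\frac{\beta^2}{64N}\geq\frac{h^2}{2(2N)^{39}}>4\rho h^2\geq\rho F.
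\end{equation}

A schedule with makespan $2h+D$ completes at most two jobs in each slot, so $E\leq2hD$. By (\ref{gap}) its makespan exceeds $(1+\rho)2h$. For the flow shop take half of the jobs of each type. If the answer to Q is yes, half of the schedule above has makespan $2h$. Conversely, take a flow shop schedule with makespan at most $2h+D$, where $D\geq0$ is an integer. Shift the operations on $M_1$ to the first $h$ slots and those on $M_2$ to the last $h$ of the $2h+D$ slots. Adding a copy with the machines exchanged gives a schedule of the open shop with makespan $2h+D$. So the same gap holds for the flow shop.

The gap $\rho$ does not depend on $R$. For fixed $\delta>0$, let $R$ be the least power of two with $(\log R)^\delta\geq41\log(2N)$. It has polynomially many bits. Both shops have at least $R$ jobs, so in both $\rho\geq2^{-(\log n)^\delta}$.

Finally, suppose every instance with at most 17 lags had a schedule of minimum total completion time described by a Boolean circuit of polynomial size that maps the number of a job to its two slots. The proof of (\ref{close}) did not use the answer to Q$^*$. So if $\Psi$ is true, an optimal schedule has $E=0$ and makespan $2h$. If $\Psi$ is false, no schedule has makespan at most $2h$. We could then decide $\Psi$ by guessing a circuit and checking, for all pairs of jobs, that they meet their lags, end by time $2h$, and do not collide. This would put PSPACE in $\Sigma_2^p$. We have proved our main result.

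\begin{theorem}\label{main}
Under the high-multiplicity encoding, and with at most 17 distinct time lags, the problems $O2|p_{ij}=1,l_i|\sum C_i$, $O2|p_{ij}=1,l_i|C_{\max}$, and $F2|p_{ij}=1,l_i|C_{\max}$ are PSPACE-hard. For every fixed $\delta>0$ it is PSPACE-hard to approximate their optimal values within a factor $1+2^{-(\log n)^\delta}$. Unless $\mathrm{PSPACE}=\Sigma_2^p$, instances of the first problem do not always have optimal schedules described by circuits of size polynomial in the input length.
\end{theorem}

\section{Proof of the upper bounds}\label{upper}

Fix $k$. Consider an open shop with $n_i$ jobs of lag $l_i$, for $i=1,\dots,k$, and let $\OPT$ be its minimum total completion time. Clearly $\OPT\geq n^2/4$. To obtain a schedule it suffices to assign slots that meet the lags, with at most two operations in each slot. The jobs then form paths and cycles on the slots. Orient these consistently, and put each tail on $M_1$ and each head on $M_2$.

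Any $n$ consecutive slots have room for a given operation beside the other $2n-1$. So in some optimal schedule every job, of type $i$ and with slots $S$ and $C$, satisfies
\begin{equation}\label{triples}
1\leq S\leq n,\qquad S+l_i<C\leq l_i+2n.
\end{equation}
Divide time into blocks of $L$ slots, where $1\leq L\leq n$. Take a variable $x_{iSC}\geq0$ for each triple that satisfies (\ref{triples}). Let $\LP_L$ be the minimum of $\sum Cx_{iSC}$, subject to $\sum_{S,C}x_{iSC}=n_i$ for each $i$ and to a total of at most $2L$ operations in each block. Then $\LP_L\leq\OPT$. Among the triples with the same type and the same two blocks only one with the least $C$ is needed. This leaves $O((n/L)^2)$ variables.

At most $n/L$ block constraints can be tight, so an optimal vertex has at most $k+n/L$ positive variables. Round them up and discard the surplus jobs. Let $\Delta=2L+k+\lceil n/L\rceil$. Each operation now has a \emph{target} slot, and any $\ell$ consecutive slots contain at most $2(\ell+\Delta)$ targets. Since $0<C-l_i\leq2n$, the targets of the later operations add up to at most $\LP_L+2n\Delta$.

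Place the earlier operations in the order of their targets, each in the first slot with room that does not precede its target. Suppose one with target $S$ is placed in slot $S+D$. The slots $t_0,\dots,S+D-1$, for some $t_0\leq S$, are then filled by operations with targets in $t_0,\dots,S$. So $2(S+D-t_0)+1\leq2(S-t_0+1+\Delta)$, which gives $D\leq\Delta$. Next release each later operation $\Delta$ slots after its target, which meets its lag, and fill the remaining room from left to right with released operations. If operations are still waiting after slot $t$, then that slot is full. Let $t_0,\dots,t$ be the maximal run of full slots that ends at $t$. The operations placed in this run and those still waiting all have targets in $t_0-\Delta,\dots,t$, so at most $4\Delta$ are waiting. At most $n$ slots are full, so the total waiting time is at most $4n\Delta$. Therefore
\begin{equation}\label{round}
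\LP_L\leq\OPT\leq\LP_L+7n\Delta.
\end{equation}
For $n^{-1/2}\leq\epsilon\leq1$ and $L=\lceil\epsilon n\rceil$ we have $\Delta=O(\epsilon n)$. Thus a linear program with $O(\epsilon^{-2})$ variables determines $\OPT$ within a factor $1+O(\epsilon)$.

For $\epsilon=n^{-1/2}$ this program is too large to store, and we proceed differently. Consider all schedules, with any numbers of jobs of the $k$ types, that satisfy (\ref{triples}). Record for each the numbers of jobs of each type and the total completion time. Let $\mathcal{P}\subseteq\mathbb{R}^{k+1}$ be the convex hull of these vectors, extended upward in the last coordinate. Let $F^*$ be the least integer with $(n_1,\dots,n_k,F^*)\in\mathcal{P}$. Then $\LP_L\leq F^*\leq\OPT$ for every $L$, so by (\ref{round}) the number $F^*$ determines $\OPT$ within a factor $1+O(n^{-1/2})$.

The vertices of $\mathcal{P}$ have polynomially many bits, so $\mathcal{P}$ is defined by integer inequalities with polynomially many bits each \cite[Theorem 10.2]{S86}. We test membership by trying every integer objective of that size with a non-positive last entry, and comparing its value at the point with its maximum over $\mathcal{P}$. That maximum is the largest weight of a perfect matching between the first $\max l_i+2n$ slots of $M_1$ and those of $M_2$. Here the weight of a pair of slots is the largest contribution of a job that may use the pair, or zero if no job contributes a positive amount. Even with its weights in unary this matching instance has only exponential size, and each of its bits can be computed in polynomial space. Optimal bipartite perfect matching with unary weights has uniform circuits of quasi-polynomial size and polylogarithmic depth \cite{FGT16,ST17}, so it can be solved in space polylogarithmic in its size. Hence $F^*$ can be computed in polynomial space.

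Instances with bounded $n$ are solved exactly by enumerating the slots in (\ref{triples}). In Section~\ref{shop}, for any fixed $\alpha>0$, we may choose $R$ with polynomially many bits so that $n^{-\alpha}\leq\rho$. This gives our last theorem.

\begin{theorem}
Fix $k$, and consider $O2|p_{ij}=1,l_i|\sum C_i$ with at most $k$ distinct time lags under the high-multiplicity encoding. For every fixed $c$, its optimal value can be approximated within a factor $1+(\log n)^{-c}$ in polynomial time. It can be approximated within a factor $1+O(n^{-1/2})$ in polynomial space. If $k\geq17$ and $0<\alpha<\frac12$ is fixed, then it is PSPACE-complete to distinguish, given an instance and an integer $F$, between $\OPT\leq F$ and $\OPT>(1+n^{-\alpha})F$.
\end{theorem}

\begin{thebibliography}{99}

\bibitem{BCGK05}
N.~Brauner, Y.~Crama, A.~Grigoriev, and J.~van de Klundert.
A framework for the complexity of high-multiplicity scheduling problems.
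\emph{Journal of Combinatorial Optimization}, 9:313--323, 2005.

\bibitem{BKCS04}
P.~Brucker, S.~Knust, T.~C.~E. Cheng, and N.~V. Shakhlevich.
Complexity results for flow-shop and open-shop scheduling problems with transportation delays.
\emph{Annals of Operations Research}, 129:81--106, 2004.

\bibitem{FJ15}
J.~Fearnley and M.~Jurdzi\'nski.
Reachability in two-clock timed automata is PSPACE-complete.
\emph{Information and Computation}, 243:26--36, 2015. arXiv:1302.3109.

\bibitem{FGT16}
S.~Fenner, R.~Gurjar, and T.~Thierauf.
Bipartite perfect matching is in quasi-NC.
In \emph{Proceedings of STOC}, 2016.

\bibitem{F26}
D.~Fotakis, S.~Kanellopoulos, G.~Mitropoulos, A.~Pagourtzis, C.~Papadimitriou, C.~Pergaminelis, and T.~Tolias.
Pinwheel scheduling is PSPACE-complete.
arXiv:2611.34869, 2026.

\bibitem{GR20}
M.~X. Goemans and T.~Rothvoss.
Polynomiality for bin packing with a constant number of item types.
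\emph{Journal of the ACM}, 67(6), 2020.

\bibitem{KZ20}
M.~Kouteck\'y and J.~Zink.
Complexity of scheduling few types of jobs on related and unrelated machines.
In \emph{Proceedings of ISAAC}, 2020.

\bibitem{K21}
W.~Kubiak.
On the complexity of open shop scheduling with time lags.
arXiv:2107.08102, 2021.

\bibitem{M82}
S.~R. Mahaney.
Sparse complete sets for NP: solution of a conjecture of Berman and Hartmanis.
\emph{Journal of Computer and System Sciences}, 25:130--143, 1982.

\bibitem{NP17}
D.~Nguyen and I.~Pak.
Short Presburger arithmetic is hard.
In \emph{Proceedings of FOCS}, 2017. arXiv:1708.08179.

\bibitem{One}
\emph{Reachability with one bounded counter is PSPACE-complete with one state}.
Preprint, arXiv:2612.41091.

\bibitem{S86}
A.~Schrijver.
\emph{Theory of Linear and Integer Programming}.
Wiley, 1986.

\bibitem{ST17}
O.~Svensson and J.~Tarnawski.
The matching problem in general graphs is in quasi-NC.
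In \emph{Proceedings of FOCS}, 2017.

\bibitem{YHL04}
W.~Yu, J.~A. Hoogeveen, and J.~K. Lenstra.
Minimizing makespan in a two-machine flow shop with delays and unit-time operations is NP-hard.
\emph{Journal of Scheduling}, 7:333--348, 2004.

\end{thebibliography}

\end{document}
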